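# Sparsity Pattern Recovery and One Gaussian Integral

Claude

*Autonomous unpublished manuscript*

**[How little is needed to prove that every estimator fails?]**

Goyal, Fletcher, and Rangan [1] stated that the sparsity pattern of a $K$-sparse vector in $\mathbb{R}^N$ cannot be recovered from fewer than about $(K/\mathrm{SNR})\log(N-K)$ noisy random measurements. This article gives a short, complete proof of their theorem from Jensen's inequality and the fact that variances add when Gaussian densities are convolved. The setting is theirs: an i.i.d. Gaussian matrix, independent white Gaussian noise, and uniformly random positions for the nonzero entries. The nonzero values may be Gaussian, as in [1], or fixed arbitrarily. The proof covers every estimator and gives an explicit bound at finite problem sizes.

## BACKGROUND

### SPARSITY PATTERN RECOVERY

Let $u\in\mathbb{R}^N$ have $K$ nonzero entries, and call the set $J$ of their positions the *sparsity pattern*. An estimator sees an $M$-by-$N$ matrix $A$ and the vector

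$$\hat y=Au+v, \tag{1}$$

where $v$ is noise. Let $P_{\rm error}$ be the probability that it does not output $J$, and let $\mathrm{SNR}=\mathrm{E}\|Au\|^2/\mathrm{E}\|v\|^2$. Theorem 1 of [1] asserts that $P_{\rm error}\to1$ for every estimator when $M$, $K$, and $N-K$ tend to infinity with

$$M<\frac{K}{\mathrm{SNR}}\big[(1-\epsilon)\log(N-K)-1\big] \tag{2}$$

for some $\epsilon>0$. There, $v$ models quantization error, and the theorem explains why scalar quantization of random measurements compresses poorly.

### EARLIER ARGUMENTS

The sketch in [1] studies the estimator that selects the $K$ columns whose span captures the most energy of $\hat y$. It argues that exchanging a correct column for the best incorrect one increases this energy. The same authors carried out and sharpened this analysis in [2], using projection identities and limit laws for maxima of beta variables. The maximum-energy rule ignores prior information about the nonzero values, so its failure does not by itself imply the failure of every estimator.

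Wang, Wainwright, and Ramchandran [3] treat all estimators. They reveal everything about $u$ except the position of its smallest nonzero entry, apply Fano's inequality, and bound a differential entropy. Their stated conclusion is that $P_{\rm error}$ stays away from zero. For Gaussian values, whose smallest magnitude tends to zero, their method can be made to give $P_{\rm error}\to1$. For values of equal magnitude near the boundary of (2), it gives only a constant lower bound.

Scarlett and Cevher [4] obtain $P_{\rm error}\to1$ in a general framework. Their route is a change of measure followed by a concentration bound for the information density.

## SPARSITY RECOVERY AS CHANNEL DECODING

When only one position is unknown, the estimator must identify one of $N-K+1$ random codewords in Gaussian noise. We use this reduction, which is "restricted ensemble B" of [3]. We then bound the likelihood of the selected codeword by a power sum, following Arimoto's converse to the channel coding theorem [5]. Averaging over the codewords turns the integrand into a dilated Gaussian density, which can be integrated on sight.

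These ingredients are known. Arimoto's bound is related to Rényi divergence in [6], and the value of our integral corresponds to the known $\alpha$-mutual information of a Gaussian channel [7]. Related testing bounds appear in [8] and [9], and [8] applies them to mean-squared error in compressed sensing.

The contribution here is to combine the two ideas into a direct proof of the theorem of [1]. The proof needs no projections, extreme-value estimates, entropy inequalities, or concentration bounds, and it does not identify an optimal estimator. It invokes no result from the references. Table 1 compares the arguments.

**[TABLE 1] WHAT EACH ARGUMENT USES.**

| Argument | Estimators | Type of conclusion | Tools |
|---|---|---|---|
| [1], [2] | Maximum energy | $P_{\rm error}\to1$ | Column exchange, projection identities, law of large numbers, limit laws for maxima |
| [3] | All | $P_{\rm error}\not\to0$ | Reduction, Fano's inequality, entropy subadditivity, Gaussian maximum entropy, covariance computation, Jensen's inequality |
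| [4] | All | $P_{\rm error}\to1$ | Reduction, change of measure, mean and concentration of the information density |
| This article | All | $P_{\rm error}\to1$, with an explicit rate | Reduction, Jensen's inequality, addition of variances |

### MODELING ASSUMPTIONS

The entries of $A$ are i.i.d. zero-mean Gaussian, and so are those of $v$. The vector $u$ has nonzero values $w_1,\dots,w_K$ at positions $j_1,\dots,j_K$, a uniformly random ordered list of distinct indices. The matrix, noise, values, and positions are mutually independent. The values are either

- i.i.d. $\mathcal N(0,1)$, which is the model of [1], or
- arbitrary fixed nonzero numbers.

By rescaling $\hat y$ and moving a constant between $A$ and $u$, we may assume that $v\sim\mathcal N(0,I_M)$ and $\mathrm{E}\|u\|^2=K$. The columns $a_j$ of $A$ are then i.i.d. $\mathcal N(0,(\mathrm{SNR}/K)I_M)$. The SNR may vary arbitrarily with the dimensions.

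An estimator is any measurable function of $(A,\hat y)$ and independent randomness. In [1], $A=\rho\Phi V$, where $\rho$ is a constant and the decoder knows the Gaussian matrix $\Phi$ and the orthogonal matrix $V$. By rotational invariance, $A$ is i.i.d. Gaussian and independent of $V$. Treating $V$ as the estimator's randomness therefore covers those decoders.

The statement in [1] calls the noise uncorrelated with the measurements, while its sketch uses independence of the noise and the matrix. The theorem is false under the weaker reading (see "Uncorrelated Noise Is Not Enough").

## ANALYSES

### FAILURE OF EVERY ESTIMATOR

Write $L=N-K+1$.

**THEOREM 1**

*Under the modeling assumptions above, let $0<\theta<1$ and suppose that*

$$M\le 2\theta^2\,\frac{K}{\mathrm{SNR}}\,\ln L. \tag{3}$$

*Then every estimator satisfies*

$$1-P_{\rm error}\le L^{-(1-\theta)^2}+3^{-K}. \tag{4}$$

*In particular, $P_{\rm error}\to1$ if $K$ and $N-K$ tend to infinity subject to (2), whether the logarithm in (2) is natural or binary.*

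The last assertion contains the theorem of [1]. It follows from (4) with $\theta=0.9$: since $\ln L\le\log_2L\le1.62\ln L$, condition (2) implies (3). The bound (4) is established in "Proof of Theorem 1."

---

### PROOF OF THEOREM 1

**Leave one position unknown.** Except with probability at most $3^{-K}$, some $|w_k|$ is at most one. For Gaussian values this holds because $\Pr(|w_k|>1)<1/3$, and for fixed values it holds because $\sum_k w_k^2=K$. Condition on such values and relabel them so that $|w_K|\le1$. Condition also on $j_1,\dots,j_{K-1}$, on the columns at these positions, and on the estimator's randomness.

Now $j_K$ is uniform on the $L$ remaining indices. For these indices, the vectors $h_j=w_Ka_j$ are i.i.d. $\mathcal N(0,sI_M)$, where $s=w_K^2\,\mathrm{SNR}/K$. By (3),

$$Ms\le2\theta^2\ln L. \tag{5}$$

The family $h=(h_j)$, the index $j_K$, and the noise $v$ are still independent. The estimator's input is determined by $h$ and

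$$z=\hat y-\sum_{k<K}w_ka_{j_k}=h_{j_K}+v.$$

Let $d(z,h)$ be the index that its output adds to $\{j_1,\dots,j_{K-1}\}$, or the first remaining index if its output is not of this form. Success requires $d(z,h)=j_K$, so it suffices to show that this event has conditional probability $q\le L^{-(1-\theta)^2}$.

**Apply Jensen's inequality.** Let $\varphi$ be the $\mathcal N(0,I_M)$ density, and let $\mathrm{E}$ average over $h$. Summing over the $L$ possible values of $j_K$ gives

$$
\begin{aligned}
q&=\frac1L\,\mathrm{E}\sum_j\int_{\{z:\,d(z,h)=j\}}\varphi(z-h_j)\,dz
=\frac1L\int \mathrm{E}\big[\varphi(z-h_{d(z,h)})\big]\,dz\\
&\le\frac1L\int\Big(\sum_j\mathrm{E}\big[\varphi(z-h_j)^{1/\theta}\big]\Big)^{\theta}dz.
\end{aligned}\tag{6}
$$

The inequality uses $\mathrm{E}[X]\le(\mathrm{E}[X^{1/\theta}])^\theta$ for $X\ge0$, and then bounds the selected term by the sum of all $L$ terms.

**Add the variances.** The function $\varphi^{1/\theta}$ is a constant multiple of the $\mathcal N(0,\theta I_M)$ density. Averaging its translate by $h_j$ is a convolution, which raises the variance from $\theta$ to $\theta+s$. This dilates the density by the factor $r=\sqrt{1+s/\theta}$, so

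$$\mathrm{E}\big[\varphi(z-h_j)^{1/\theta}\big]=r^{-M}\varphi(z/r)^{1/\theta}.$$

Substituting in (6) and using $\int\varphi(z/r)\,dz=r^M$ yields

$$q\le\frac1L\,(Lr^{-M})^\theta\,r^M=\left(\frac{r^M}{L}\right)^{1-\theta}.$$

By (5), $r^M\le e^{Ms/(2\theta)}\le L^\theta$. Hence $q\le L^{-(1-\theta)^2}$. ∎

---

### A FIXED SIGNAL

No bound like (4) can hold for every estimator at one prescribed $u$, because an estimator could always output that signal's pattern. For fixed values, (4) holds on average over their placement, and hence for each estimator's worst placement.

Many estimators commute with permutations of the columns. One example is the maximum-energy rule with uniformly random tie breaking. Such an estimator has the same error probability for every placement, because the columns are i.i.d. It therefore satisfies (4) for every fixed $u$, with probability taken over the matrix, the noise, and its own randomness.

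### A FIXED BIT BUDGET

In the Gaussian model of quantization noise used in [1], dividing $KR$ bits among $M\ge K$ measurements gives $\mathrm{SNR}\le2^{2\delta R}-1$, where $\delta=K/M\le1$. Convexity gives $2^{2\delta R}-1\le\delta(2^{2R}-1)$, so $M\,\mathrm{SNR}/K\le2^{2R}-1$. Thus (4) holds for every $M\ge K$ whenever

$$R\le\tfrac12\log_2\!\big(1+2\theta^2\ln L\big).$$

Within that noise model, this recovers the conclusion of [1] that exact recovery fails at every fixed rate as $K$ and $N-K$ grow.

### LOSS FROM THE SMALLEST ENTRY

The proof used $|w_K|\le1$ only to obtain (5). Replacing the threshold one by any $\tau>0$ shows that

$$M\le\frac{2\theta^2K\ln L}{\tau^2\,\mathrm{SNR}}
\quad\Longrightarrow\quad
1-P_{\rm error}\le L^{-(1-\theta)^2}+\Pr\Big(\min_k|w_k|>\tau\Big). \tag{7}$$

For fixed values, take $\tau=\min_k|w_k|$. Then $\tau^2$ is the minimum-to-average ratio of [2], and the last term vanishes. Since $\theta$ can be arbitrarily close to one, this gives the logarithmic term of the necessary condition in [2], with its constant 2, for every estimator. That condition also has an additive term $K-1$ for the maximum-energy rule, which is not part of (2) and is not claimed here.

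For Gaussian values and $\tau\le1$, concavity in $\tau$ gives $\Pr(|w_k|\le\tau)\ge2\tau/3$. The last term of (7) is then at most $e^{-2K\tau/3}$. Take $\theta=1/2$ and $\tau^2=\min\{1,\,K\ln L/(2M\,\mathrm{SNR})\}$. If $K,L\to\infty$ with

$$M=o\!\left(\frac{K^3\ln L}{\mathrm{SNR}}\right),$$

then $K\tau\to\infty$, and so $P_{\rm error}\to1$. For the signal model of [1], failure thus persists far beyond (2).

---

### UNCORRELATED NOISE IS NOT ENOUGH

This example explains the independence assumption and is not used in the proof. Take Gaussian values, let $i$ be the first index outside $J$, and set $v=ca_i$ with $c=\sqrt{K/\mathrm{SNR}}$. Then $v$ is $\mathcal N(0,I_M)$ and independent of $(u,Au)$, but it is not independent of $A$. The observation $\hat y=A(u+ce_i)$ is a noiseless measurement of a $(K+1)$-sparse vector.

Let $M=K+2$. Any set of $K+1$ columns other than $J\cup\{i\}$ omits a Gaussian column that contributes to $\hat y$, so its span almost surely misses $\hat y$. Exhaustive search therefore recovers $u+ce_i$. Almost surely exactly one entry equals $c$, and discarding it leaves $J$. Thus $P_{\rm error}=0$, although (2) holds for fixed SNR, $\epsilon=1/2$, and large $N-K$.

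---

## CONCLUSIONS—WHAT DOES THE THEOREM REQUIRE?

With a Gaussian matrix, independent Gaussian noise, and random positions, the impossibility theorem of [1] comes down to locating one entry. The probability of doing so is bounded by a single Gaussian integral, whatever estimator is used. The result concerns exact recovery in this additive noise model. It does not bound the error of partial recovery, and it does not address how well Gaussian noise describes a particular quantizer.
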